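# False-Name-Proof Facility Location on Hypergrids, Graph Products, and General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A facility is to be placed on a vertex of a finite connected graph. Agents rank vertices by distance, and either all prefer nearer ones (single-peaked) or all prefer farther ones (single-dipped). We ask when a deterministic social choice function can be both Pareto efficient and false-name-proof. Todo, Okada and Yokoo treated trees, cycles and hypergrids, leaving open hypergrids with single-dipped preferences. We settle that case: such a function exists exactly for the $2\times2$ grid and the $2\times m$ grids with odd $m\ge3$. With single-dipped preferences, none exists on any Cartesian product of three or more nontrivial graphs, or of a cycle and a nontrivial graph. With single-peaked preferences, ladders are the only products of nontrivial graphs that admit one. Finally, we characterize these functions on every graph by certificates that can be checked in polynomial time, and prove that deciding existence is NP-complete for single-dipped preferences.

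## 1 INTRODUCTION

A social choice function turns the reports of several agents into one collective decision. When identities cannot be verified, as in an open online vote, an agent may both misreport and vote many times. A function under which neither is profitable is called *false-name-proof*. This requirement is hard to reconcile with Pareto efficiency unless preferences are restricted.

Facility location provides a natural restriction. The alternatives are the vertices of a graph, and each agent cares only about her distance to the chosen vertex. She wants to be near a public good and far from a public bad. On which graphs are the two requirements compatible?

Todo, Okada and Yokoo [12], building on Nehama et al. [7], gave the answer for three families. For both kinds of facility, the requirements are compatible on trees and on exactly those cycles with at most five vertices. For a public good on a hypergrid, they are compatible exactly on ladders, i.e., $2\times m$ grids. A public bad on a hypergrid was left as an open problem.

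We complete this classification and extend it in two directions, as shown in Table 1. The answer to the open problem depends on parity: the requirements are compatible on the $2\times3$ and $2\times5$ grids, but not on the $2\times4$ grid. Our first extension replaces products of paths by products of arbitrary graphs. Our second is a necessary and sufficient condition that applies to every graph. For a public bad, we also show that no such condition can be decided in polynomial time unless P = NP.

**Table 1.** Existence of a false-name-proof and Pareto efficient social choice function. Every product has at least two factors, each connected and with at least two vertices.

| | Single-Peaked | Single-Dipped |
|---|---|---|
| Hypergrid | Exactly ladders [7, 12] | **Exactly $2\times2$, and $2\times m$ with $m$ odd** (Thms. 2–4) |
| Product of three or more graphs | **Never** (Thm. 1) | **Never** (Thm. 4) |
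| Product with a cycle factor | **Never** (Thm. 1) | **Never** (Thm. 5) |
| Arbitrary product | **Exactly ladders** (Thm. 1) | Explicit list open |
| Arbitrary graph | **Exact criterion, in NP** (Thm. 6) | **Exact criterion, NP-complete** (Thms. 6, 7) |

## 2 RELATED WORKS

Moulin [6] characterized truthful location rules on a line, and Todo et al. [11] characterized the false-name-proof and efficient ones. On discrete graphs with single-peaked preferences, Nehama et al. [7] gave a sufficient condition for existence, namely being a ZV-line graph. Osoegawa et al. [9] studied wheel graphs. Okada et al. [8] applied SAT solvers to small graphs and obtained an impossibility for a public bad on the $2\times3$ grid under an additional assumption. Our Theorem 2 shows that the two requirements alone are compatible on that grid.

The closest work is Todo et al. [12]. We use their model. We also use their method of forcing the outcomes of two profiles and deriving a contradiction on a common subprofile.

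False-name-proofness is closely related to population monotonicity, as shown by Bu [1]. Gordon [3] proved that, in general public decision problems, efficiency and population monotonicity yield a status quo on which every outcome weakly improves. He also studied these axioms on cycles [4], and related population monotonicity to unanimity rules on attribute-based domains [5]. The status quo is central to our proofs. The consent systems of Section 6 are in the spirit of unanimity rules, but need no attribute structure.

On the computational side, Conitzer and Sandholm [2] proved hardness results for deterministic mechanism design. Takamiya [10] showed that deciding the existence of a truthful, individually rational and efficient function is NP-hard in an exchange model. In our problem the input is only a graph, and the number of agents is unbounded.

## 3 PRELIMINARIES

All graphs are finite, simple, undirected, unweighted and connected, and $d$ denotes shortest-path distance. A graph is *nontrivial* if it has at least two vertices. We write $P_m$ and $C_m$ for the path and the cycle on $m$ vertices. In the Cartesian product $G\square H$, two pairs are adjacent if they agree in one coordinate and are adjacent in the other. Distances in a product are therefore sums of distances in the factors. A *hypergrid* is a product of two or more nontrivial paths, and the $l\times m$ grid is $P_l\square P_m$.

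A *domain* consists of finite sets $T$ of types and $X$ of alternatives, together with utilities $u_t(x)$. A graph with vertex set $V$ defines two domains with $T=X=V$. In the *single-peaked* domain $u_t(x)=-d(t,x)$, and in the *single-dipped* domain $u_t(x)=d(t,x)$.

For $S\subseteq T$, write $x\succsim_S y$ if $u_t(x)\ge u_t(y)$ for all $t\in S$, and $x\sim_S y$ if equality holds for all $t\in S$. We say that $x$ *dominates* $y$ for $S$ if $x\succsim_S y$ but not $x\sim_S y$. An alternative is *efficient* for $S$ if nothing dominates it for $S$.

There are infinitely many potential identities. A *profile* $\theta$ assigns types to a finite nonempty set of them, and $I(\theta)$ is the set of types that occur. A *social choice function* $f$ deterministically maps each profile to an alternative.

**Definition 1 (False-Name-Proofness).** The function $f$ is *false-name-proof* if $u_t(f(\theta))\ge u_t(f(\theta'))$ whenever an agent of type $t$ obtains $\theta'$ from $\theta$ by changing her report, adding reports under unused identities, or both.

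**Definition 2 (Pareto Efficiency).** The function $f$ is *Pareto efficient* if $f(\theta)$ is efficient for $I(\theta)$ for every $\theta$.

It is convenient to work with sets of types rather than profiles.

**Definition 3 (Admissible Rule).** A map $F$ from the nonempty subsets of $T$ to $X$ is an *admissible rule* if

- **(E)** $F(S)$ is efficient for $S$, and
- **(M)** $F(S)\succsim_S F(S')$ whenever $\emptyset\ne S\subseteq S'$.

The next lemma is essentially known [1, 3, 8]. We include a proof for completeness.

**Lemma 1.** *A social choice function $f$ is false-name-proof and Pareto efficient if and only if there is an admissible rule $F$ with $f(\theta)\sim_{I(\theta)}F(I(\theta))$ for every $\theta$.*

*Proof.* Let $f$ have both properties. If $\theta'$ extends $\theta$ by new identities, any agent of $\theta$ could have added them, so $f(\theta)\succsim_{I(\theta)}f(\theta')$. If also $I(\theta')=I(\theta)$, efficiency turns this into indifference. Two profiles with the same type set on disjoint identities have a common extension with that type set, so their outcomes are indifferent. Any two profiles with the same type set can be compared through a third on fresh identities. Now define $F(S)=f(\theta)$ for some $\theta$ with $I(\theta)=S$. Property (E) is immediate, and (M) follows by extending $\theta$ to a profile with type set $S'$.

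Conversely, suppose that $F$ exists. Then $f$ is Pareto efficient. Let an agent of type $t$ change $\theta$ into $\theta'$, and put $U=I(\theta')\cup\{t\}\supseteq I(\theta)$. By (M), $f(\theta')\succsim_{I(\theta')}F(U)$. Since $f(\theta')$ does not dominate $F(U)$ for $U$,
$$u_t(f(\theta'))\le u_t(F(U))\le u_t(F(I(\theta)))=u_t(f(\theta)).\qquad\blacksquare$$

The function $\theta\mapsto F(I(\theta))$ is anonymous, so our existence and impossibility results hold whether or not anonymity is required. From now on we use Lemma 1 without mention.

For an admissible rule $F$, call $a=F(T)$ its *status quo*, and call $g_t(x)=u_t(x)-u_t(a)$ the *gain* of $t$ at $x$. A special case of (M) is

- **(G)** $g_t(F(S))\ge0$ for every $t\in S$.

We use two published existence results. A false-name-proof and Pareto efficient social choice function exists on every ladder with single-peaked preferences [7], and on $C_4=P_2\square P_2$ with single-dipped preferences [12, Theorem 8].

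## 4 SINGLE-PEAKED PREFERENCES

This section extends the hypergrid classification of [12] to all Cartesian products. We first locate the status quo.

**Lemma 2.** *Let $G$ and $H$ be nontrivial, and let preferences be single-peaked. If an admissible rule on $G\square H$ has status quo $a=(v,w)$, then $v$ and $w$ both have degree one.*

*Proof.* By symmetry it suffices to consider $w$. Suppose it has distinct neighbors $w_1,w_2$, and let $v'$ be a neighbor of $v$. For $i=1,2$, put
$$S_i=\{(v',w),\ (v,w_i),\ (v',w_1),\ (v',w_2)\}.$$
By (G), $F(S_i)$ is within distance one of the first two types, so it is $a$ or $(v',w_i)$. The last two types are at distance two from $a$ and at most two from $(v',w_i)$, and one of them is $(v',w_i)$ itself. Thus (E) gives $F(S_i)=(v',w_i)$. By (M), $F(\{(v',w_1),(v',w_2)\})$ is at distance zero from two different vertices, a contradiction. ∎

**Theorem 1.** *Let $G$ and $H$ be nontrivial graphs, and let preferences be single-peaked. A false-name-proof and Pareto efficient social choice function exists on $G\square H$ if and only if one factor is $P_2$ and the other is a path.*

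*Proof.* Existence on ladders is the result of [7]. For the converse we use induction on $|V(G)|+|V(H)|$. There is nothing to prove if both factors are $P_2$, so assume that $|V(G)|\ge3$.

Let $F$ be admissible with status quo $a=(v,w)$. By Lemma 2, $v$ and $w$ have unique neighbors $v'$ and $w'$. Every type other than $a$ weakly prefers $(v',w')$ to $a$, because its distance drops by one in some coordinate and rises by at most one in the other. The type $(v',w')$ strictly prefers it. Applying (G) to $(v',w)$ and $(v,w')$ shows that $F(V\setminus\{a\})$ is $a$ or $(v',w')$. Hence (E) gives
$$F(V\setminus\{a\})=(v',w').$$

Let $G'=G-v$. It is connected and nontrivial, and its distances agree with those of $G$. Every type in $G'\square H$ strictly prefers $(v',y)$ to $(v,y)$, for each $y$. Therefore $F$ restricts to an admissible rule on $G'\square H$. Its status quo is $(v',w')$, by (M) applied to the type $(v',w')$.

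Lemma 2 now shows that $w'$ has degree one in $H$ and that $v'$ has degree one in $G'$. Since $w$ and $w'$ are adjacent leaves, $H=P_2$. By induction $G'$ is a path. As $v'$ is one of its ends, $G$ is a path too. ∎

## 5 SINGLE-DIPPED PREFERENCES

Throughout this section preferences are single-dipped.

### 5.1 Single-Dipped Preferences on Two-Dimensional Grids

We write the $(h+1)\times(n+1)$ grid as $\{0,\dots,n\}\times\{0,\dots,h\}$. Put
$$\gamma_p(x)=|x-p|-p=\max(-x,\ x-2p).$$
When $h=1$ and the status quo is $(0,0)$, the gains at $(x,y)$ are
$$g_{(p,0)}(x,y)=\gamma_p(x)+y,\qquad g_{(p,1)}(x,y)=\gamma_p(x)-y. \tag{1}$$
We begin with the positive result.

**Theorem 2.** *Let $m\ge3$ be odd. With single-dipped preferences, the $2\times m$ grid has a false-name-proof and Pareto efficient social choice function.*

*Proof.* Here $n=m-1\ge2$ is even. Let $L=\{(p,q):p\le n/2\}$, and let $B$ be the row $q=0$. Define $F(S)$ by the first applicable case below. Then $F(V)=(0,0)$, and the last column follows from (1).

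| Case | Condition | $F(S)$ | Gain of $(p,q)\in S$ |
|---|---|---|---|
| 1 | $S\subseteq L\cap B$ | $(n,1)$ | $n-2p+1$ |
| 2 | $S\subseteq L$ | $(n,0)$ | $n-2p$ |
| 3 | $S\subseteq B\setminus\{(0,0)\}$ | $(0,1)$ | $1$ |
| 4 | $S\subseteq B\cup\{(0,1)\}$ | $(1,1)$ | $2$ for $(0,0)$, otherwise $0$ |
| 5 | any other $S$ | $(0,0)$ | $0$ |

All these gains are nonnegative.

*Property (E).* In case 1 the outcome is a farthest vertex for every member of $S$.

In case 2, $S$ contains a type $(p,1)$ with $p\le n/2$. The vertex $(n,0)$ is farthest from it, and the only vertex that can be equally far is $(0,0)$. No member of $L$ strictly prefers $(0,0)$ to $(n,0)$, so the outcome is efficient.

In cases 3–5, $S$ contains a type with $p\ge n/2+1$. For that type, $\gamma_p(1)=-1$ and $\gamma_p(x)\le-2$ for $2\le x\le n$. A dominating vertex must therefore be $(0,0)$, $(0,1)$ or $(1,1)$. It cannot be $(0,0)$, since all gains in the table are nonnegative. The other two are excluded as follows.

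- In case 3, every member strictly prefers $(0,1)$ to $(1,1)$.
- In case 4, $S$ contains $(0,0)$ or $(0,1)$, and both types strictly prefer $(1,1)$ to $(0,1)$.
- In case 5, $S$ contains some $(p,1)$ with $p\ge1$, whose gain is negative at both $(0,1)$ and $(1,1)$.

*Property (M).* Let $S\subseteq S'$ fall under cases $i$ and $j$, so that $i\le j$. The property is clear if $i=j$, $i=1$ or $j=5$. The pair $(i,j)=(2,3)$ cannot occur, because a set in case 2 is not contained in $B$. For $(2,4)$, the type $(0,0)$ gains $n\ge2$ at $F(S)$, and all other members gain zero at $F(S')$. For $(3,4)$, each member of $S$ gains one at $F(S)$ and zero at $F(S')$. ∎

For the remaining grids, we again locate the status quo first.

**Lemma 3.** *With single-dipped preferences, the status quo of an admissible rule on a two-dimensional grid is a corner.*

*Proof.* Otherwise, after exchanging and reflecting the axes, we may assume that $a=(a_1,a_2)$ satisfies $a_1<n$ and $0<a_2<h$. At a vertex $a+(\delta_1,\delta_2)$, the types $(0,0)$, $(0,h)$, $(n,a_2)$ and $(n,0)$ gain, respectively,
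$$\delta_1+\delta_2,\qquad \delta_1-\delta_2,\qquad -\delta_1+|\delta_2|,\qquad -\delta_1+\delta_2 .$$
Let $R$ consist of the first three types.

For $R\cup\{(n,0)\}$, (G) forces $\delta_1=\delta_2\ge0$. At such a vertex the type $(0,0)$ gains $2\delta_1$ and the other three gain zero. Since $a+(1,1)$ is a vertex, (E) gives $(0,0)$ a positive gain. By the mirror argument, $(0,h)$ has a positive gain at $F(R\cup\{(n,h)\})$.

By (M), both types have positive gains at $F(R)$, so $\delta_1>|\delta_2|$ there. Then $(n,a_2)\in R$ has a negative gain, contrary to (G). ∎

**Theorem 3.** *Let $2\le l\le m$, and suppose that $l\ge3$ or that $m\ge4$ is even. With single-dipped preferences, the $l\times m$ grid has no false-name-proof and Pareto efficient social choice function.*

*Proof.* Put $h=l-1$ and $n=m-1$, and suppose that $F$ is admissible. By Lemma 3 and reflection, assume $a=(0,0)$. Let $b=(n,0)$. At $(x,y)$, the types $a$, $b$ and $(0,h)$ gain $x+y$, $y-x$ and $x-y$.

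**For $l\ge3$.** By (G), $F(\{a,b,(0,h)\})$ lies on the diagonal $x=y$. By (E) and $h\le n$, it is $(h,h)$. Hence the type $a$ gains at least $2h$ at $F(\{a,b\})$. The gains of $a$ and $b$ always sum to $2y\le2h$, so $b$ gains at most zero there.

Now let $S=\{a,b,(n,1)\}$. By (M) and (G), $b$ gains exactly zero at $F(S)$, so $F(S)=(\lambda,\lambda)$ for some $\lambda$. If $\lambda\ge1$, the type $(n,1)$ gains $-2$. Thus $F(S)=(0,0)$. But at $(0,h)$ the three types gain $h$, $h$ and $h-2\ge0$, which contradicts (E).

**For $l=2$ and even $m\ge4$.** Write $n=2k-1$ with $k\ge2$, and put $s=(1,0)$ and $t=(k,0)$. The unique farthest vertex from $s$ is $(n,1)$, and the unique farthest vertex from $t$ is $(0,1)$.

For $S_1=\{s,t,b\}$, (G) applied to $b$ leaves only $(0,0)$, $(1,1)$ and $(0,1)$. All three types gain zero at the first two vertices and one at the last. Hence $F(S_1)=(0,1)$.

For $S_2=\{s,t,(k-1,1)\}$, the gains of the last two types at $(x,y)$ sum to
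$$\gamma_k(x)+\gamma_{k-1}(x)=|2x-n|-n.$$
So (G) forces $x\in\{0,n\}$, with both gains equal to zero. This leaves $(0,0)$ and $(n,1)$. Since $s$ strictly prefers the latter, $F(S_2)=(n,1)$.

By (M), $F(\{s,t\})$ is farthest from both $s$ and $t$, a contradiction. ∎

### 5.2 Single-Dipped Preferences on Other Products

The next theorem covers all hypergrids of dimension at least three. Its proof does not require the factors to be paths.

When the status quo has coordinates $a_i$, write $|x_i|=d(a_i,x_i)$. The gain of a type $p$ at $x$ is the sum over $i$ of $d(p_i,x_i)-|p_i|$. The $i$-th term equals $|x_i|$ if $p_i=a_i$, and $-|x_i|$ if $p_i=x_i$.

**Theorem 4.** *With single-dipped preferences, no Cartesian product of three or more nontrivial graphs has a false-name-proof and Pareto efficient social choice function.*

*Proof.* By grouping factors, assume that there are exactly three. Suppose that $F$ is admissible with status quo $a=(a_1,a_2,a_3)$. Call a vertex of the $i$-th factor *extendable* if it has a neighbor farther from $a_i$. The vertex $a_i$ itself is extendable. Put
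$$S_{ij}=\{p:\ p_i=a_i\ \text{or}\ p_j=a_j\}.$$

Let $x=F(S_{12})$. Applying (G) to the types $(a_1,x_2,x_3)$ and $(x_1,a_2,x_3)$ gives
$$|x_1|-|x_2|-|x_3|\ge0,\qquad |x_2|-|x_1|-|x_3|\ge0.$$
Thus $x_3=a_3$ and $|x_1|=|x_2|=:\lambda$.

Suppose that $x_1$ and $x_2$ are both extendable, and move each one step farther from the status quo. Every type in $S_{12}$ gains one in some coordinate and loses at most one in the other, while the type $a$ gains two. This contradicts (E). Hence $\lambda\ge1$, and after possibly exchanging the first two factors, $x_1$ is not extendable.

The same argument shows that $y=F(S_{13})$ satisfies $y_2=a_2$ and $|y_1|=|y_3|=:\mu\ge1$.

Let $R=S_{12}\cap S_{13}$ and $z=F(R)$. The types $(a_1,z_2,z_3)$ and $q=(z_1,a_2,a_3)$ belong to $R$, and their gains at $z$ sum to zero. By (G), both gains are zero. Then (M) gives
$$0=g_q(z)\ge g_q(x)=d(z_1,x_1)-|z_1|+\lambda .$$
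Since $\lambda=|x_1|$, the vertex $x_1$ lies on a shortest path from $a_1$ to $z_1$. It is not extendable, so $z_1=x_1$ and $|z_1|=\lambda$.

Finally, the types $(a_1,a_2,z_3)$ and $(a_1,z_2,a_3)$ belong to $R$. The first gains $2\lambda$ at $x$, and the second gains $2\mu$ at $y$. By (M),
$$\lambda+|z_2|-|z_3|\ge2\lambda,\qquad \lambda-|z_2|+|z_3|\ge2\mu .$$
Adding these inequalities gives $\mu\le0$, a contradiction. ∎

Short cycles have admissible rules [12], but their products do not.

**Theorem 5.** *Let $r\ge3$ and let $H$ be nontrivial. With single-dipped preferences, $C_r\square H$ has no false-name-proof and Pareto efficient social choice function.*

*Proof.* Label the cycle by the integers modulo $r$. Suppose that $F$ is admissible, with status quo $(0,b)$ after rotation.

**For $r=4$.** Apply Theorem 4 to $P_2\square P_2\square H$.

**For even $r=2k\ge6$.** For every nonempty $S\subseteq V(C_r)$, (E) implies that the second coordinate of $F(S\times\{b\})$ is farthest from $b$. The first coordinate therefore defines an admissible rule on $C_r$. No such rule exists by [12, Theorem 9].

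For completeness, here is a short argument for this fact. On $C_{2k}$, a dip at $v$ is the same preference as a peak at $v+k$. So name types by their peaks, and rotate the status quo to $0$. The distances from $j$ and $j+k$ to any vertex sum to $k$. By (G), a set containing both types has outcome $0$ or $2j$. By (E), the outcome for $\{1,k+1,2,4\}$ is then $2$, and the outcome for $\{2,k+2,4\}$ is $4$. This contradicts (M) on $\{2,4\}$.

**For odd $r=2k+1$.** Put $p=k+2$ and $q=k+1$, and let $\eta_v(c)=d(v,c)-d(v,0)$ on the cycle. Then $\eta_p(c)\le1$, with equality at $c=1$. Also $\eta_q(c)\le0$, with equality exactly at $c\in\{0,1\}$. Let $R=\{p\}\times V(H)$.

Let $(c,y)$ be the outcome for $R\cup(\{q\}\times V(H))$. Applying (G) to $(q,y)$ gives $\eta_q(c)\ge|y|$, so $y=b$ and $c\in\{0,1\}$. By (E), $c=1$, and every member of $R$ gains one. Write $F(R)=(c',y')$. Applying (M) to $(p,y')$ gives $\eta_p(c')-|y'|\ge1$, so $y'=b$. Thus
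$$g_{(p,b)}(F(R))=1. \tag{2}$$

Now let $S=R\cup(V(C_r)\times\{b\})$, and let $b'$ be a neighbor of $b$. At $(1,b')$, every member of $S$ gains one in some coordinate and loses at most one in the other, and $(p,b)$ gains two. Hence $F(S)=(c'',y'')$ is not the status quo. Applying (G) to $(p,y'')$ and $(c'',b)$ gives
$$\eta_p(c'')\ge|y''|\ge|c''|.$$
It follows that $|y''|\ge1$, so $(p,b)$ gains $\eta_p(c'')+|y''|\ge2$ at $F(S)$. This contradicts (2) and (M). ∎

Theorems 2–5 and the known rule for $C_4$ classify all hypergrids, cylinders and tori.

**Corollary 1.** *Let $\Gamma$ be a Cartesian product of two or more graphs, each a nontrivial path or a cycle. With single-dipped preferences, $\Gamma$ has a false-name-proof and Pareto efficient social choice function if and only if it is a $2\times m$ grid with $m=2$ or $m$ odd.*

## 6 GENERAL GRAPHS

### 6.1 A Characterization for Both Kinds of Preferences

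An admissible rule has exponentially many inputs. We show that, up to indifference, it is described by $|T||X|$ bits.

Consider a family $(W_x)_{x\in X}$ of possibly empty subsets of $T$, where $W_x$ is thought of as the set of types that consent to $x$. Call $x$ *available* for $S$ if $S\subseteq W_x$. Call it *best available* if, in addition, $x\succsim_S z$ for every $z$ available for $S$.

Fix an ordering of $X$. For $x,y\in X$, define $R(x,y)$ by the following procedure. Start with $R=\{t\in W_x:u_t(y)\ge u_t(x)\}$. While some alternative available for $R$ dominates $x$ for $R$, take the first such alternative $z$, and delete from $R$ the types that strictly prefer $z$ to $x$. The final set is $R(x,y)$. There are at most $|T|$ rounds.

**Definition 4 (Consent System).** The family $(W_x)$ is a *consent system* if

- **(C1)** $W_x=T$ for some $x$;
- **(C2)** for all $x,y$, with $U=W_x\cap W_y$, some $z$ available for $U$ satisfies $z\succsim_U x$ and $z\succsim_U y$;
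- **(C3)** for all $x,y$, no type in $R(x,y)$ strictly prefers $y$ to $x$.

By (C1) and repeated use of (C2), every nonempty set has a best available alternative.

**Theorem 6.** *On any finite domain, $F$ is admissible if and only if there is a consent system in which $F(S)$ is best available for every nonempty $S$. Hence a false-name-proof and Pareto efficient social choice function exists if and only if a consent system exists. For a given graph, with either single-peaked or single-dipped preferences, deciding existence is in NP.*

*Proof.* Suppose that $F$ selects best available alternatives of a consent system. If $S\subseteq S'$, then $F(S')$ is available for $S$, which gives (M).

Suppose that $y$ dominates $x=F(S)$ for $S$. Then $S\subseteq R$ at the start of the procedure for $(x,y)$. As long as $S\subseteq R$, each selected $z$ is available for $S$. Thus $x\succsim_S z$, and no member of $S$ is deleted. So $S\subseteq R(x,y)$, contrary to (C3). This proves (E).

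Conversely, let $F$ be admissible, and let $W_x$ be the union of all sets $S$ with $F(S)=x$. Then $F(S)$ is always available for $S$. If $W_x\ne\emptyset$, applying (M) to each set in this union gives $x\succsim_{W_x}F(W_x)$. By (E), $x\sim_{W_x}F(W_x)$. Applying (M) again gives $F(S)\succsim_S x$ for every nonempty $S\subseteq W_x$. Thus $F(S)$ is best available.

Condition (C1) holds with $x=F(T)$. Condition (C2) holds with $z=F(U)$, or with any $z$ if $U$ is empty. Suppose that (C3) fails, so that $y$ dominates $x$ for $R=R(x,y)$. Since $R\subseteq W_x$, we have $F(R)\succsim_R x$. Since $F(R)$ is efficient for $R$ and $x$ is not, $F(R)$ dominates $x$ for $R$. It is also available for $R$, so the procedure could not have stopped.

Finally, (C1)–(C3) can be checked in time polynomial in $|T|$ and $|X|$. ∎

### 6.2 Hardness for Single-Dipped Preferences

**Theorem 7.** *With single-dipped preferences, it is NP-complete to decide whether a given graph has a false-name-proof and Pareto efficient social choice function. This holds even for graphs of diameter six.*

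Membership in NP is part of Theorem 6. For hardness, we convert a formula into a domain (Lemma 4) and that domain into a graph (Lemma 5).

We use CNF formulas with the following properties: each clause has two or three literals on distinct variables, two clauses share at most one variable, each variable occurs in exactly three clauses, and there are more than three clauses. Satisfiability remains NP-hard for these formulas by the standard splitting of occurrences [13]. Start with a nonempty 3SAT instance with three distinct variables per clause, and write each clause three times. Replace the $r\ge3$ occurrences of each variable $v$ by new variables $v_1,\dots,v_r$. Then add the clauses $\neg v_i\vee v_{i+1}$, with indices modulo $r$.

**The domain.** Each clause $C$ has a set of *clause types*
$$T_C=\{q_C\}\cup\{p_{C,\ell}:\ell\in C\}.$$
There are seven further types: $\alpha_0$, and $\alpha_i,\beta_i$ for $i=1,2,3$. The alternatives are $o,x_1,x_2,x_3$, both literals of every variable, and an alternative $y_t$ for every clause type $t$. Let $X_C$ consist of $o$, both literals of each variable of $C$, and all $y_t$ with $t\in T_C$.

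The utilities are as follows, and every unlisted utility is $0$.

| Type | Utility $1$ | Utility $-1$ |
|---|---|---|
| $\alpha_0$ | everything except $o$ | none |
| $\alpha_i$ ($i\ge1$) | $x_i$ | none |
| $\beta_i$ | $o$ | $x_i$ |
| $p_{C,\ell}$ | $\neg\ell$, and $y_t$ for $t\in T_C\setminus\{p_{C,\ell}\}$ | everything outside $X_C$ |
| $q_C$ | each $\ell\in C$, and $y_t$ for $t\in T_C\setminus\{q_C\}$ | $y_{q_C}$, and everything outside $X_C$ |

Each literal in $X_C$ gives utility $1$ to exactly one member of $T_C$ and utility $0$ to the others. No alternative gives utility $1$ to all of $T_C$.

**Lemma 4.** *Every admissible rule on this domain has status quo $o$. An admissible rule exists if and only if the formula is satisfiable.*

*Proof.* **The status quo.** Suppose that $F$ is admissible and $F(T)\ne o$. Choose distinct $i,j\in\{1,2,3\}$ with $F(T)\notin\{x_i,x_j\}$. For the set $\{\alpha_0,\alpha_i,\alpha_j,\beta_j\}$, (G) excludes $o$ and $x_j$, and $x_i$ dominates every other remaining alternative. So the outcome is $x_i$. Likewise, the outcome for $\{\alpha_0,\alpha_i,\alpha_j,\beta_i\}$ is $x_j$. By (M), both $\alpha_i$ and $\alpha_j$ have utility $1$ at $F(\{\alpha_i,\alpha_j\})$, which is impossible. Hence $F(T)=o$.

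**From a rule to an assignment.** For a variable $v$, let $T_v$ be the union of the three sets $T_C$ whose clauses contain it. Only $o$, $v$ and $\neg v$ give nonnegative utility to all of $T_v$, and both literals dominate $o$ for $T_v$. Thus $F(T_v)$ is a literal of $v$. Declare that literal true.

Suppose that a clause $C$ is false. By (M), every $p_{C,\ell}$ has utility $1$ at $F(T_C)$. Since $C$ has at least two literals, this forces $F(T_C)=y_{q_C}$. That outcome violates (G) for $q_C$. So the assignment satisfies the formula.

**From an assignment to a rule.** Fix a satisfying assignment and a true literal $\ell_C$ in each clause $C$. Let $K(S)$ be the set of clauses $C$ with $S\cap T_C\ne\emptyset$. Define $F(S)$ by the first applicable case.

1. If $S$ contains some $\beta_i$, choose $o$.
2. If $K(S)=\emptyset$, choose $x_i$ for the least $i\ge1$ with $\alpha_i\in S$, or $x_1$ if there is no such $i$.
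3. If $K(S)=\{C\}$, choose $y_t$. Here $t$ is any member of $T_C\setminus S$ if this set is nonempty, and $t=p_{C,\ell_C}$ otherwise.
4. If the clauses in $K(S)$ have a common variable, it is unique. Choose its true literal if that gives utility $1$ to some clause type in $S$, and its false literal otherwise.
5. Otherwise choose $o$.

Every member of $S$ receives nonnegative utility.

*Property (E).* In cases 1 and 2, the outcome is the unique favorite of some member, unless $S=\{\alpha_0\}$, where it is also a favorite. In cases 3–5, a dominating alternative must lie in $\bigcap_{C\in K(S)}X_C$. In case 5 this intersection is $\{o\}$.

In cases 3 and 4, the intersection contains no $x_i$, and $\alpha_0$ already has utility $1$. So only a clause type could strictly improve. In case 3 with $T_C\not\subseteq S$, all clause types in $S$ already have utility $1$. In case 3 with $T_C\subseteq S$, an improvement would give utility $1$ to all of $T_C$, which is impossible.

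In case 4, the intersection consists of $o$ and the two literals. If the true literal is chosen, some member strictly prefers it to both other options. If the false literal is chosen, every clause type in $S$ has utility $0$ at both other options. Either way the outcome is efficient.

*Property (M).* Let $t\in S\subseteq S'$. Since $u_t(F(S))\ge0$, it suffices to show that $u_t(F(S'))=1$ implies $u_t(F(S))=1$. This is clear for $t=\beta_i$.

For any other $t$, the hypothesis puts $S'$ in one of cases 2–4, and then $S$ is also in one of those cases. This settles $t=\alpha_0$. If $t=\alpha_i$ with $i\ge1$, both sets are in case 2 with the same least index.

It remains to consider $t\in T_C$. If $S$ is in case 4, so is $S'$, with the same variable. If $F(S')$ is the true literal, then $t$ causes it to be chosen for $S$ too. If $F(S')$ is the false literal, then no clause type in $S'$ has utility $1$ at the true literal, so again $F(S)=F(S')$.

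If $S$ is in case 3, then $t$ has utility $1$ unless $T_C\subseteq S$ and $t=p_{C,\ell_C}$. In this exceptional situation, either $S'$ is in case 3 and $F(S')=y_t$, or $S'$ is in case 4. In case 4 the false literal $\neg\ell_C$ is not chosen, because $q_C\in S'$ has utility $1$ at $\ell_C$. In both cases $u_t(F(S'))\ne1$, as required. ∎

**The graph.** Let $\Gamma$ have the vertices in $T\cup X$, two vertices $t',t''$ for each $t\in T$, and four vertices $c,w_0,w_1,w_2$. Its edges are

- $w_0w_1$ and $w_1w_2$;
- $w_0t$, $tt'$, $t't''$, $t'c$ and $t''c$, for each $t\in T$;
- $t'x$ whenever $u_t(x)=-1$, and $t''x$ whenever $u_t(x)=0$.

**Lemma 5.** *The graph $\Gamma$ has diameter six. Its single-dipped domain has an admissible rule if and only if the domain of Lemma 4 has one.*

*Proof.* Every $x\ne o$ lies outside some $X_C$, and so is adjacent to some $t'$. The alternative $o$ is adjacent to $\alpha_0''$ and to no $t'$. Put $Z=\{w_0,w_1,w_2\}$ and $Y=V(\Gamma)\setminus(T\cup Z)$. We need three facts.

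(a) *For $t\in T$, we have $d(t,x)=3+u_t(x)$ for $x\in X$, and $d(t,v)\le3\le d(t,o)$ for $v\notin X$.* The vertices $t'$ and $t''$ are at distances one and two from $t$. For every other type $s$, both $s'$ and $s''$ are at distance three. All neighbors of an alternative are primed vertices, which gives the formula. The other vertices outside $X$ are reached within three steps through $w_0$ or $t'$. Finally, $u_t(o)\ge0$.

(b) *The unique farthest vertex from each member of $Z$ is $o$.* From $w_0$, the types are at distance one and the vertices $t'$ at distance two. The vertices $t''$, $c$ and $x\ne o$ are at distance three, and $o$ is at distance four. From $w_1$ and $w_2$ these distances increase by one and two, while distances within $Z$ are at most two.

(c) *The unique farthest vertex from each member of $Y$ is $w_2$.* Every vertex outside $Z$ is within distance two of $c$. So a vertex $t'$ is within distance three of all vertices outside $Z$, while $d(t',w_2)=4$. Every other member of $Y$ is within distance four of all vertices outside $Z$, and at distance at least five from $w_2$. The vertices $w_0$ and $w_1$ are closer than $w_2$.

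These distances also show that the diameter is $d(w_2,o)=6$.

Suppose that $\widehat F$ is admissible on $\Gamma$. For nonempty $S\subseteq T$, let $F(S)=\widehat F(S)$ if this vertex lies in $X$, and let $F(S)=o$ otherwise. In the latter case, (a) gives $o\succsim_S\widehat F(S)$, and (E) gives $o\sim_S\widehat F(S)$. By (a), $F$ is admissible on the original domain.

Conversely, let $F$ be admissible on the original domain, so that $F(T)=o$ by Lemma 4. Define
$$\widehat F(S)=\begin{cases}w_2&\text{if }S\cap Y\ne\emptyset,\\ o&\text{if }S\cap Y=\emptyset\text{ and }S\cap Z\ne\emptyset,\\ F(S)&\text{if }S\subseteq T.\end{cases}$$
In the first two cases the outcome is the unique favorite of a member of $S$, so it is efficient. In the third case, if a vertex outside $X$ dominated $F(S)$, then by (a) so would $o$. Thus (E) holds.

For (M), let $t\in S\subseteq S'$. If $S$ meets $Y$, both outcomes are $w_2$. Otherwise $t\in Z\cup T$. A member of $Z$ receives its favorite $o$. For $t\in T$ with $S'\subseteq T$, the property is inherited from $F$. In the remaining cases $\widehat F(S')\in\{o,w_2\}$, and
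$$d(t,\widehat F(S))\ge d(t,o)\ge d(t,w_2),$$
by (G) for $F$ and by (a). ∎

Both constructions take polynomial time, so Lemmata 4 and 5 prove Theorem 7.

## 7 CONCLUSIONS

We determined which hypergrids allow a public bad to be located in a false-name-proof and Pareto efficient way, answering the open question of [12]. The classification extends to all products of paths and cycles for a public bad, and to all products of nontrivial graphs for a public good. On arbitrary graphs, consent systems characterize the desired functions up to indifference, and existence is NP-complete for a public bad.

Two questions remain. For a public good, we have shown that existence is in NP, but we do not know whether it can be decided in polynomial time. For a public bad, we do not have an explicit classification of all products with two factors, such as products of two trees.
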